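# THE NUMBER OF MINIMAL ELEMENTS OF THE DISCRETE APPROXIMATION TO THE MULTIOBJECTIVE LINEAR ON–OFF CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of the minimal element set obtained when a multiobjective finite horizon optimal control problem is discretized with $N$ Euler steps. The dynamics and the $p$ running costs are linear and autonomous, and the control is scalar with values 0 and 1. The ordering cone is closed, pointed, and convex, with nonempty interior. For an invertible state matrix of order $n$, a nonzero input vector, and almost every cost, the logarithm of the number of minimal elements either is at most $N^{o(1)}$ or has the exact order $N^{\kappa/(\kappa+1)}$. Here $\kappa\in\{1,\dots,n,\infty\}$ is the highest order of vanishing of a switching function. For the Pareto order, the rate $N^{1-1/p}$ occurs on an open set of problems with $p-1$ states, whereas generic problems with at least $p$ states belong to the first class. That class nevertheless contains an open set of problems whose number of minimal elements grows faster than any power of $N$.

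**Key words.** multiobjective optimal control, discrete approximation, dynamic programming, number of Pareto optima, on–off control, Prouhet–Tarry–Escott problem

**AMS subject classifications.** 49M25, 90C29, 49L20, 90C27

## 1. Introduction.

Valves, relays, and thrusters lead to optimal control problems in which the control is either on or off. When several objectives are present, Guigue, Ahmadi, Hayes, and Langlois [9] approximate such problems by a first-order discretization in time, followed by a set-valued dynamic programming equation. Their equation discards dominated cost vectors and stores all the others. With $N$ steps there are $2^N$ discrete controls, and the work required depends on how many of their costs survive. This paper asks how large the discrete minimal element set is.

To our knowledge, this question has not been considered. The convergence theory in [9] does not involve cardinalities, and the later scheme [8] keeps its sets finite by placing a grid on the objective space. The closest results belong to combinatorial optimization. For linear problems, the equation of [9] reduces to the knapsack recursion of Nemhauser and Ullmann [12]. The number of Pareto optimal knapsack fillings can be exponential, but its expectation is polynomial when the coefficients of the items are perturbed independently [1, 2]. The same holds for any fixed number of objectives [14]; see [5] for lower bounds. These results do not apply to a control system, whose $N$ items lie along one analytic curve determined by a fixed number of parameters. We show that their conclusion fails too, on open sets of parameters.

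The problem is formulated in section 2. In section 3, we prove that a binary sequence with many switches can be rearranged so as to change its first moments by prescribed integers. This is the main tool of the paper. It is used in section 4 to bound the number of switches of every minimal control of a linear problem. Lower bounds are derived in section 5 and lead to the main result, Proposition 5.3. For an invertible state matrix, a nonzero input vector, and almost every cost, it determines the exponent with which the logarithm of the number of minimal elements grows. In particular, generic problems with at least as many states as objectives have $\exp(N^{o(1)})$ minimal elements, while an open set of problems with one state and two objectives has $\exp(\Theta(\sqrt N))$. The constant in the exponent is computed for one such problem in section 6. Section 7 shows that $\exp(N^{o(1)})$ cannot be replaced by a polynomial. Extensions and the remaining gap are discussed in section 8.

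Several ideas are borrowed. Section 3 combines Shapley–Folkman rounding [16], Prouhet's products, the two-ends reduction of Wolff [17], and the absorption method [13]. Related corrections of moments are used for spectral-null codes [15]. Section 7 relies on a theorem of Borwein, Erdélyi, and Kós [3], and exploits the link between zeros at 1 and zeros near 1 studied in [4].

## 2. The multiobjective linear on–off control problem.

On the interval $[0,T]$, consider the system and the running cost

$$\dot x=Ax+bu,\qquad L(x,u)=Cx+du,\qquad u\in\{0,1\},$$

where $x\in\mathbf R^n$, $C\in\mathbf R^{p\times n}$, $d\in\mathbf R^p$, and $p\ge2$. The boundedness assumptions of [9] can be met by a cutoff outside a ball containing all trajectories.

The ordering cone $D\subset\mathbf R^p$ is closed, pointed, and convex, with nonempty interior. Its dual cone is $D^*$. A point $y$ of a set $Y$ is minimal if no other $y'\in Y$ satisfies $y-y'\in D$, and $\mathcal E(Y,D)$ is the set of minimal points. We use two standard separation facts for a linear subspace of $\mathbf R^p$.

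(S1) It misses $int(D)$ if and only if it is annihilated by some nonzero $w\in D^*$.

(S2) It meets $D$ only at 0 if and only if it is annihilated by some $w\in int(D^*)$.

Let $h=T/N$ and $\Phi=\mathrm{Id}+hA$. The discrete problem of [9] is

$$x_{k+1}=\Phi x_k+hbu_k,\qquad J_h=h\sum_{k=0}^{N-1}L(x_k,u_k).$$

We number the controls backwards, $\sigma_i=u_{N-1-i}$, and call $\sigma$ a *word*. Up to an additive constant, $J_h=hG(\sigma)$, where

$$G(\sigma)=\sum_{i=0}^{N-1}\sigma_iv_i,\qquad v_i=d+hC\sum_{j<i}\Phi^jb.$$

A word is *minimal* if its cost is minimal. The discrete minimal element set $V_h$ is a translate of $h\,\mathcal E(G(\{0,1\}^N),D)$, so its cardinality $|V_h|$ does not depend on $x_0$. The intermediate sets in [9, Corollary 6.6] are obtained in the same way from shorter words. A *switch* of $\sigma$ is a pair $\{i,i+1\}$ with $\sigma_i\ne\sigma_{i+1}$.

The vectors $v_i$ approximate the curve

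$$v(t)=d+\int_0^tCe^{As}b\,ds.$$

For $j\ge1$, the forward differences are $\Delta^jv_a=h^jCA^{j-1}\Phi^ab$, while $v^{(j)}(t)=CA^{j-1}e^{At}b$. Hence there is $M\ge1$ such that, for all $j\ge0$, $0\le a\le N$, and $t\in[0,T]$,

$$\|h^{-j}\Delta^jv_a\|\le M^{j+1},\qquad \|h^{-j}\Delta^jv_a-v^{(j)}(t)\|\le M^{j+1}(h+|ah-t|).\tag{2.1}$$

For a weight $w\in D^*$, let $\sigma^w_i=1$ if $\langle w,v_i\rangle<0$ and $\sigma^w_i=0$ otherwise. The word $\sigma^w$ minimizes $\langle w,G\rangle$. The *loss* of a word $\sigma$ is

$$\ell_w(\sigma)=\langle w,G(\sigma)-G(\sigma^w)\rangle=\sum_{i:\,\sigma_i\ne\sigma^w_i}|\langle w,v_i\rangle|.$$

The results are expressed through the following quantities.

**Definition 2.1.** *Let $S=\operatorname{span}\{CA^jb,\ j\ge0\}$ and $S_{k,l}(t)=\operatorname{span}\{v^{(k)}(t),\dots,v^{(l)}(t)\}$.*

(i) *$\kappa$ is the highest order of vanishing of a switching function $\langle w,v(\cdot)\rangle$ at a point of $[0,T]$, for $w\in D^*\setminus\{0\}$. The number $\kappa^\circ\le\kappa$ is defined likewise with $w\in int(D^*)$.*

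(ii) *With the convention $\inf\emptyset=1$,*

$$\beta=\sup_{t\in[0,T]}\ \inf\Big\{\frac{l-k}{l+1},\ 0\le k\le l,\ S_{k,l}(t)\cap int(D)\ne\emptyset\Big\}.$$

A switching function solves a linear differential equation of order $n+1$. Therefore $\kappa,\kappa^\circ\in\{0,1,\dots,n,\infty\}$. For $\kappa=\infty$, we read $\kappa/(\kappa+1)$ as 1.

**LEMMA 2.2.** *Let $A$ be invertible. Then $\beta=0$ if $S$ meets $int(D)$, and $\beta=\kappa/(\kappa+1)$ otherwise.*

*Proof.* For $k\ge1$, the matrix $A^{k-1}e^{At}$ maps $\operatorname{span}\{A^jb,\ j\geq 0\}$ onto itself. Hence $S_{k,k+n-1}(t)=S$, and letting $k\to\infty$ proves the first claim. If $S$ misses $int(D)$, only $k=0$ is admissible. By (S1), $S_{0,l}(t)$ meets $int(D)$ exactly when no switching function vanishes at $t$ to an order greater than $l$. ∎

Throughout, $N$ is large, and constants may depend on $A,b,C,d,D,T$ but not on $N$. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$.

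## 3. Mathematical preliminaries.

For a sequence $\epsilon$ with values in $\{-1,0,1\}$, supported in $\{a,\dots,a+W-1\}$, define the moments

$$m_j(\epsilon)=\sum_{i=0}^{W-1}\epsilon_{a+i}\binom ij.$$

They are the Taylor coefficients at $z=1$ of the polynomial $\sum_i\epsilon_{a+i}z^i$, which we identify with $\epsilon$. Newton's interpolation formula gives

$$G(\epsilon)=\sum_{j\ge0}m_j(\epsilon)\,\Delta^jv_a,\qquad |m_j(\epsilon)|\le W^{j+1}.\tag{3.1}$$

The aim of this section is to prescribe $m=(m_0,\dots,m_K)$ exactly, for a fixed $K\ge1$. We put

$$\phi(x)=\Big(\tbinom x0,\dots,\tbinom xK\Big),\qquad \|\mu\|_W=\max_{0\le j\le K}|\mu_j|W^{-j},$$

so that $\|\phi(i)\|_W\le1$ for integers $0\le i<W$.

### 3.1. Rounding and correction of the rounding error.

**LEMMA 3.1.** *Let $a_i\in\mathbf R^q$ and $y_i\in[0,1]$ be finitely many vectors and numbers. For any norm, there are $y_i'\in\{0,1\}$ with $\|\sum(y_i-y'_i)a_i\|\le q\max\|a_i\|$.*

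*Proof.* Consider the polytope of the $\tilde y$ with coordinates in $[0,1]$ and $\sum\tilde y_ia_i=\sum y_ia_i$. A vertex has at most $q$ fractional coordinates. Round them. ∎

**LEMMA 3.2.** *For large $W$, there are $F\subset\{0,\dots,W-1\}$ and $\tau\in\{0,1\}^F$ with the following properties. First, $|F|=O((\log W)^{2K+2})$. Second, every $\mu\in\mathbf Z^{K+1}$ with $\|\mu\|_W\le K+1$ equals $m(\tau-\tau')$ for some $\tau'\in\{0,1\}^F$.*

*Proof.* A *block of order $j$* is a polynomial with coefficients in $\{-1,0,1\}$ and $m_0=\dots=m_{j-1}=0$. Multiplying it by $\pm z^a$ gives a block of order $j$ and multiplies $m_j$ by $\pm1$. For $j\ge1$, the products

$$\prod_{r=0}^{j-1}(z^{2^r}-1),\qquad\prod_{r=0}^{j-1}(z^{3^r}-1)$$

are blocks of order $j$. Their $j$th moments, $2^{j(j-1)/2}$ and $3^{j(j-1)/2}$, are coprime. By Bézout's identity, a sum of signed translates with disjoint supports is a block $E_j$ of order $j$ with $m_j=1$. Set $E_0=1$. The block $E_j(z^{2^r})$ has order $j$, has as many terms as $E_j$, and satisfies $m_j=2^{rj}$.

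Let $\rho$ be the largest integer with $2^\rho\max_{j\le K}\deg E_j\le W/2$. Then $2^\rho\asymp W$. Let $\Lambda=\lceil\log W\rceil$. For each $j\le K$, each $0\le r\le\rho$, and each sign, take $\Lambda^{2j+1}$ translates of $\pm E_j(z^{2^r})$. Those taken for the indices $0,\dots,j$ have $O(\Lambda^{2j+2})$ terms in all.

These blocks can be placed in $\{0,\dots,W-1\}$ with disjoint supports. Indeed, each has at least $W/2$ possible positions, and the blocks already placed exclude only $O(\Lambda^{2K+2})$ of them. Let $F$ be the union of the supports. Set $\tau=1$ where the coefficient is $1$, and $\tau=0$ where it is $-1$. Subtracting any collection of the blocks from $\tau$ leaves a binary sequence.

We select the collection for $j=0,1,\dots,K$ in turn. At most $K+1$ monomials produce $\mu_0$. Suppose that the moments of index less than $j\ge1$ are correct. The blocks selected so far have $O(\Lambda^{2j})$ terms, so the $j$th moment is wrong by an integer of size $O(\Lambda^{2j}W^j)$. Write its absolute value as $\sum_{r\le\rho}n_r2^{rj}$, with $0\le n_r<2^j$ for $r<\rho$. Then $n_\rho=O(\Lambda^{2j})$, and so every $n_r$ is at most $\Lambda^{2j+1}$. Selecting $n_r$ blocks of order $j$ and of the proper sign, for each $r$, corrects $m_j$ and does not change the earlier moments. ∎

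### 3.2. Prescribing the moments of a rearrangement.

**PROPOSITION 3.3.** *Let $K\ge1$ and $0<\delta<1$. There is $c>0$ such that the following holds for large $N$. Let $\sigma$ be a binary sequence of length at most $N$ with $s\ge N^{2\delta}$ switches. Then there are an interval $Q$ of $W$ indices and a number $R$, with $sN^{-\delta}\le R\le W$, such that every $\mu\in\mathbf Z^{K+1}$ with $\|\mu\|_W\le cR$ equals $m(\sigma-\sigma')$ for some binary $\sigma'$ that agrees with $\sigma$ outside $Q$. The moments are taken from the left endpoint of $Q$.*

*Proof.* Step 1 (choice of the interval). Let $s(Q)$ be the number of switches contained in an interval $Q$. Choose $Q$ to maximize $s(Q)|Q|^{-\delta}$, and put $R=s(Q)$ and $W=|Q|$. Then $N^\delta\le sN^{-\delta}\le R\le W\le N$, and

$$s(Q')\le R\,(|Q'|/W)^\delta\quad\text{for every interval }Q'\subset Q.\tag{3.2}$$

Relabel $Q$ as $\{0,\dots,W-1\}$. Take $F$ and $\tau$ from Lemma 3.2, and note that $|F|=o(R)$.

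Step 2 (fractional rearrangements). We claim that the compact convex set

$$Z=\Big\{\sum_{i\in Q\setminus F}(\sigma_i-y_i)\phi(i),\ 0\le y_i\le1\Big\}$$

contains the ball $\|\mu\|_W\le\theta R/8$, for some $\theta>0$ depending only on $K$ and $\delta$.

Let $\xi$ have dual norm $\sum|\xi_j|W^j=1$, and let $P(x)=\langle\xi,\phi(x)\rangle$. Since $\xi_j=\Delta^jP(0)$, Markov's inequality gives

$$|\xi_j|\le\max_{[0,W]}|P^{(j)}|\le(2K^2/W)^j\max_{[0,W]}|P|.$$

Thus $\max_{[0,W]}|P|$ is bounded below by a positive constant depending only on $K$. Fix $\eta\in(0,1)$ with $K(2\eta)^\delta\le1/2$. By Lagrange interpolation, there is $\theta>0$, depending only on $K$ and $\eta$, such that $\{x\in[0,W],\ |P(x)|<\theta\}$ contains no interval of length $\eta W$. This set has at most $K$ components.

The switches $\{i,i+1\}$ for which $[i,i+1]$ meets a given component lie in an interval of at most $\eta W+3\le2\eta W$ indices. By (3.2), at least $R/2$ switches therefore satisfy $|P|\ge\theta$ on all of $[i,i+1]$. On such a segment $P$ has constant sign, so one of its endpoints $i'$ satisfies $(2\sigma_{i'}-1)P(i')\ge\theta$.

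An index belongs to at most two switches. Hence there are at least $R/4-|F|\ge R/8$ such endpoints outside $F$. Take $y=1-\sigma$ at these endpoints and $y=\sigma$ elsewhere. This gives a point of $Z$ at which $\langle\xi,\cdot\rangle\ge\theta R/8$. As $\xi$ is arbitrary, the claim follows by separation.

Step 3 (exact rearrangements). Let $c=\theta/16$, and let $\mu$ be an integer vector with $\|\mu\|_W\le cR$. Put $\nu=\sum_{i\in F}(\sigma_i-\tau_i)\phi(i)$. Since $\|\nu\|_W\le|F|\le cR$, we have $\mu-\nu\in Z$. By Lemma 3.1, there is a binary $y'$ on $Q\setminus F$ such that the integer vector

$$\mu'=\mu-\nu-\sum_{i\in Q\setminus F}(\sigma_i-y_i')\phi(i)$$

satisfies $\|\mu'\|_W\le K+1$. Lemma 3.2 yields $\tau'$ with $m(\tau-\tau')=\mu'$. Let $\sigma'=\tau'$ on $F$ and $\sigma'=y'$ on $Q\setminus F$. Then $m(\sigma-\sigma')=\mu$. ∎

## 4. Upper bounds.

We derive two bounds, and neither requires $A$ to be invertible. The first shows that a word with too many switches can be improved in all the objectives at once. The second is sharper when $\beta=\kappa/(\kappa+1)>0$. Both proofs also apply to words shorter than $N$, and hence to all the sets stored by the dynamic programming equation.

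### 4.1. The number of switches of a minimal control.

**PROPOSITION 4.1.** *For every $\varepsilon>0$ and all large $N$, every minimal word has at most $N^{\beta+\varepsilon}$ switches. Consequently, $\log|V_h|\le N^{\beta+o(1)}$.*

*Proof.* Put $\delta=\varepsilon/4$. Suppose that, for infinitely many $N$, some minimal word $\sigma$ has more than $N^{\beta+4\delta}$ switches. Then $\beta+4\delta<1$.

Cover the pairs $\{i,i+1\}$ by at most $2N^\delta$ intervals of at most $N^{1-\delta}$ indices. One of these intervals contains at least $N^{\beta+2\delta}$ switches. Along a subsequence, this interval, multiplied by $h$, shrinks to a point $t\in[0,T]$. By the definition of $\beta$, there are $k\le l$ and real numbers $c_j$ such that

$$\frac{l-k}{l+1}<\beta+\delta,\qquad\zeta=\sum_{j=k}^lc_jv^{(j)}(t)\in int(D).$$

Fix $K>l$ with $\delta(K+1)\ge k+1$, and apply Proposition 3.3 to the restriction of $\sigma$ to the interval. We obtain $Q=\{a,\dots,a+W-1\}$ and $R$ with

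$$N^{\beta+\delta}\le R\le W\le N^{1-\delta},\qquad ah\to t.$$

Set $\mu_j=\lfloor c_jh^{k-j}\log N\rfloor$ for $k\le j\le l$, and $\mu_j=0$ for the other $j\le K$. For $k\le j\le l$, we have $(j-k)/(j+1)\le(l-k)/(l+1)<\beta+\delta$. Therefore

$$|\mu_j|=O(N^{j-k}\log N)=o(R^{j+1})=o(RW^j).$$

Hence there is a word $\sigma'$, equal to $\sigma$ outside $Q$, with $m(\sigma-\sigma')=\mu$.

By (2.1), the terms of index $j>K$ in (3.1) contribute

$$O\big(W(Wh)^{K+1}\big)=O(N^{1-\delta(K+1)})=O(h^k).$$

Using (2.1) again for the remaining terms, we obtain

$$G(\sigma)-G(\sigma')=\sum_{j=k}^l\mu_j\Delta^jv_a+O(h^k)=h^k\log N\,(\zeta+o(1)).$$

This vector lies in $int(D)$ for large $N$, which contradicts the minimality of $\sigma$.

Finally, at most $2N^s$ words have at most $s$ switches. ∎

### 4.2. A bound in terms of the order of vanishing.

We use the following sublevel estimate [6]. If $j\ge1$ and $|\varphi^{(j)}|\ge c>0$ on an interval, then the subset on which $|\varphi|\le\eta$ has measure $O_j((\eta/c)^{1/j})$.

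**PROPOSITION 4.2.** *If $1\le\kappa<\infty$, then $\log|V_h|=O(N^{\kappa/(\kappa+1)})$.*

*Proof.* Let $Y=\{\sum y_iv_i,\ 0\le y_i\le1\}$. Choose $\zeta$, independent of $N$, such that $int(D)$ contains the closed ball of center $\zeta$ and radius $pM$.

If $\sigma$ is minimal, then $G(\sigma)-\zeta\notin Y+D$. Otherwise, Lemma 3.1 would give a word $\sigma'$ with $G(\sigma)-G(\sigma')\in int(D)$. Separation now yields a unit vector $w\in D^*$ with $\ell_w(\sigma)\le\|\zeta\|$. The loss is $O(N)$-Lipschitz in $w$. We may thus take $w$ in a fixed set of $O(N^p)$ unit vectors of $D^*$ and still have $\ell_w(\sigma)=O(1)$.

Fix such a $w$, and let $\theta=N^{\kappa/(\kappa+1)}$. The number of words with $\ell_w(\sigma)=O(1)$ is at most

$$e^{O(\theta)}\sum_\sigma e^{-\theta\ell_w(\sigma)}=e^{O(\theta)}\prod_i\big(1+e^{-\theta|\langle w,v_i\rangle|}\big)\le\exp\Big(O(\theta)+\sum_ie^{-\theta|\langle w,v_i\rangle|}\Big).$$

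By (2.1) and $\theta h\le T$, the last sum is $O\big(N\int_0^Te^{-\theta|\langle w,v(t)\rangle|}dt\big)$.

By compactness, $\max_{j\le\kappa}|\langle w,v^{(j)}(t)\rangle|\ge2c>0$, uniformly in $t$ and in unit $w\in D^*$. Hence $[0,T]$ splits into a bounded number of intervals, on each of which one derivative of order at most $\kappa$ has modulus at least $c$. The sublevel estimate shows that $\{t,\ |\langle w,v(t)\rangle|\le\eta\}$ has measure $O(\eta^{1/\kappa})$, uniformly in $w$. The integral is therefore $O(\theta^{-1/\kappa})$. Since $N\theta^{-1/\kappa}=\theta$, the result follows. ∎

## 5. Lower bounds and the growth rate.

When $S\cap D=\{0\}$, a strictly positive combination of the objectives only counts the steps at which the control is on. We show that this prevents small improvements, so that every word of small loss is minimal. We must also check that these words have many different costs.

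### 5.1. A lower bound.

**LEMMA 5.1.** *Let $A$ be invertible and $S\ne\{0\}$. For large $N$, the subset sums of any $W+n$ consecutive vectors $v_i$ take at least $2^{W/(n+1)}$ values.*

*Proof.* Let $\lambda$ be an eigenvalue of $A$. For large $N$, the number $1+T\lambda/N$ is not an algebraic integer. This is clear if $T\lambda$ is transcendental. Otherwise, the norm of $T\lambda/N$ over $\mathbf Q$ is nonzero and tends to zero. Hence $P(\Phi)$ is invertible for every nonzero polynomial $P$ with coefficients in $\{-1,0,1\}$.

Let $a$ be the first index. For $\epsilon\in\{-1,0,1\}^W$ and $0\le r\le n$, put

$$s_r(\epsilon)=\sum_{i=0}^{W-1}\epsilon_iv_{a+r+i},\qquad P(z)=\sum_{i=0}^{W-1}\epsilon_iz^i.$$

Suppose that $\epsilon\ne0$ and that all the $s_r(\epsilon)$ vanish. Then

$$0=s_{r+1}(\epsilon)-s_r(\epsilon)=hC\,\Phi^r\,\Phi^aP(\Phi)\,b\qquad(0\le r<n).$$

The matrices $\Phi^r$, $r<n$, span the algebra $\mathbf R[A]$, and $\Phi^aP(\Phi)$ is an invertible element of this algebra. It follows that $S=\{0\}$, a contradiction.

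Thus $(s_0,\dots,s_n)$ is injective on $\{0,1\}^W$, and one of its $n+1$ components takes at least $2^{W/(n+1)}$ values. ∎

**PROPOSITION 5.2.** *Let $A$ be invertible, $S\ne\{0\}$, $S\cap D=\{0\}$, and $\kappa^\circ\ge1$. Then there is $c>0$ such that $\log|V_h|\ge cN^{\kappa^\circ/(\kappa^\circ+1)}$ for large $N$.*

*Proof.* If $\kappa^\circ=\infty$, some $w\in int(D^*)$ annihilates $d$ and $S$, and hence every $v_i$. All words are then minimal, and Lemma 5.1 applies with $W=N-n$.

Let $r=\kappa^\circ<\infty$. By (S2), some $w_0\in int(D^*)$ annihilates $S$. Thus $\langle w_0,v_i\rangle=\gamma$ for all $i$, where $\gamma=\langle w_0,d\rangle$. We have $\gamma\ne0$ because $r$ is finite. Choose $w\in int(D^*)$ and $t_0\in[0,T]$ such that $\langle w,v\rangle$ vanishes to order $r$ at $t_0$.

Suppose that $y=G(\sigma)-G(\sigma')\in D\setminus\{0\}$. Then $\langle w_0,y\rangle$ is a positive element of $\gamma\mathbf Z$, so $\|y\|\ge|\gamma|/\|w_0\|$. Since $w\in int(D^*)$, it follows that

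$$\ell_w(\sigma)\ge\langle w,y\rangle\ge c_1,$$

with $c_1>0$ independent of $N$. Every word of loss less than $c_1$ is therefore minimal.

Take $W=\lfloor c_2N^{r/(r+1)}\rfloor$, and choose $W+n$ consecutive indices within distance $W+n$ of $t_0/h$. By (2.1), any word that agrees with $\sigma^w$ outside these indices has loss $O(W^{r+1}h^r+Wh)$. This is less than $c_1$ if $c_2$ is small and $N$ is large. Lemma 5.1 completes the proof. ∎

The family just constructed includes words that alternate on the chosen indices. The exponent of Proposition 4.1 for the number of switches is thus attained whenever, in addition, $\kappa^\circ=\kappa$.

### 5.2. The growth rate for almost every cost.

**PROPOSITION 5.3.** *Let $A$ be invertible and $b\ne0$. For Lebesgue almost every $(C,d)$, one of the following holds as $N\to\infty$:*

(i) *$S$ meets $int(D)$, and $\log|V_h|\le N^{o(1)}$;*

(ii) *$S\cap D=\{0\}$, $\kappa=0$, and $|V_h|=1$ for large $N$;*

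(iii) *$S\cap D=\{0\}$, $\kappa\in\{1,\dots,n,\infty\}$, and $\log|V_h|\asymp N^{\kappa/(\kappa+1)}$.*

*More precisely, the conclusion holds whenever $S$ meets $int(D)$, and whenever $S\ne\{0\}$, $S\cap D=\{0\}$, and $\kappa=\kappa^\circ$.*

*Proof.* Part 1 (the stated conditions). If $S$ meets $int(D)$, then (i) follows from Lemma 2.2 and Proposition 4.1.

If $\kappa=0$, then (S1) and connectedness show that the curve $v$ lies in $int(D)$ or in $-int(D)$. The same is true of all the $v_i$ for large $N$, and a constant word is then the only minimal one.

In the remaining case, combine Proposition 5.2 with Proposition 4.2, or with $|V_h|\le2^N$ if $\kappa=\infty$.

Part 2 (the conditions hold almost everywhere). For almost every $C$ we have $Cb\ne0$, and hence $S\ne\{0\}$. Choose $\zeta\in int(D)$ and $w_1\in int(D^*)$ with $\langle w_1,\zeta\rangle=1$. Consider the one-parameter group

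$$B_\theta y=y+(e^\theta-1)\langle w_1,y\rangle\zeta.$$

For $\theta>0$, $B_\theta$ maps $D\setminus\{0\}$ into $int(D)$, and its transpose maps $D^*\setminus\{0\}$ into $int(D^*)$. Let a subscript $\theta$ refer to the data $(B_\theta C,B_\theta d)$, whose curve is $B_\theta v$. For $\theta<\theta'$, we obtain

$$\kappa_{\theta'}\le\kappa_\theta^\circ\le\kappa_\theta,\qquad S_\theta\cap D\ne\{0\}\ \Rightarrow\ S_{\theta'}\cap int(D)\ne\emptyset.$$

Since $\kappa_\theta$ takes finitely many values, $\kappa_\theta^\circ=\kappa_\theta$ except for finitely many $\theta$. There is also at most one $\theta$ for which $S_\theta$ meets $D\setminus\{0\}$ but not $int(D)$.

The data for which either exception occurs form a Borel set $\mathcal N$, and each $(C,d)$ is mapped into $\mathcal N$ for only finitely many $\theta$. By Fubini's theorem, $B_{-\theta}\mathcal N$ is a null set for almost every $\theta$. Hence $\mathcal N$ is a null set. ∎

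**COROLLARY 5.4.** (i) *If $A$ is invertible, $(A,b)$ is controllable, and $C$ has rank $p$, then $\log|V_h|\le N^{o(1)}$. These conditions are generic when $n\ge p$.*

(ii) *If $D=\mathbf R^p_+$ and $n=p-1$, there is a nonempty open set of data $(A,b,C,d)$ on which $\log|V_h|\asymp N^{1-1/p}$.*

*Proof.* In (i), $S=\mathbf R^p$. For (ii), take $A$ invertible, $(A,b)$ controllable, and the square matrix $[d\ \ C]$ invertible. Then $v(t),\dots,v^{(n)}(t)$ is a basis of $\mathbf R^p$ for every $t$, so $\kappa\le n$.

Let $w_0$ and $w$ be normals to the hyperplanes $S$ and $S_{0,n-1}(0)$. They are linearly independent, since $d$ belongs to the second hyperplane but not to the first. After an invertible linear change of the objectives, both normals have positive coordinates. All these properties persist under small changes of the data. They give $S\cap D=\{0\}$ and $\kappa^\circ=\kappa=n$, and Proposition 5.3 applies. ∎

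## 6. An exact asymptotic formula.

We now determine the constant for a problem with one state. A leaking tank is filled by an on–off pump. The first objective adds the pumping and holding costs, and the second rewards the stored quantity.

Let $\mathrm p(r)$ be the number of partitions of $r$. We use $\log\mathrm p(r)\sim\pi\sqrt{2r/3}$ [10]. We also use the fact that a proportion tending to one of these partitions have $O(\sqrt r\log r)$ parts [7]. By conjugation, the same bound holds for the largest part.

**PROPOSITION 6.1.** *For $\dot x=-x+u$, $L=(u+x,\,-x)$, and $D=\mathbf R^2_+$,*

$$\log|V_h|\sim\pi\sqrt{\frac{2(e^T-1)}{3h}}.$$

*Proof.* Put $q=1-h$ and $g_i=1-q^i$. A word with $k$ ones satisfies $G(\sigma)=(k+\Gamma,-\Gamma)$, where $\Gamma=\sum\sigma_ig_i$. As in Lemma 5.1, $q$ is not an algebraic integer for large $N$, so distinct words have distinct costs. A different word dominates $\sigma$ exactly when its parameters satisfy

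$$k'<k,\qquad\Gamma\le\Gamma'\le\Gamma+k-k'.$$

The largest value of $\Gamma$ for $k$ ones is $\Gamma_k=g_{N-k}+\dots+g_{N-1}$. Let $k\ge1$. If $\Gamma>\Gamma_{k-1}$, the word is minimal. If $\Gamma\le\Gamma_{k-1}$, delete a one, and then move the remaining ones to higher indices, one place at a time. Each move increases $\Gamma'$ by less than 1, and the process ends at $\Gamma_{k-1}$. The first word reached with $\Gamma'\ge\Gamma$ dominates $\sigma$. Hence

$$\sigma\text{ is minimal}\iff\Gamma_k-\Gamma<g_{N-k}.\tag{6.1}$$

Record the displacements of the ones from the positions $N-k,\dots,N-1$. This identifies the words with $k$ ones with the partitions having at most $k$ parts, each at most $N-k$. A displacement from $i+1$ to $i$ decreases $\Gamma$ by $hq^i\ge hq^N$. By (6.1), the partition of a minimal word has size less than

$$(q^{-N}-1)/h\sim(e^T-1)/h.$$

Summing over $k$ and over the size proves the upper estimate.

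For the lower estimate, take $k=\lfloor N^{2/3}\rfloor$ and $r=\lfloor(1-\varepsilon)(e^T-1)/h\rfloor$. Consider the partitions of $r$ with at most $k$ parts, each at most $k$. There are $(1-o(1))\mathrm p(r)$ of them. Each satisfies

$$\Gamma_k-\Gamma\le hq^{N-2k}r=(1-\varepsilon)(1-e^{-T})+o(1)<g_{N-k},$$

and so corresponds to a minimal word. Let $\varepsilon\to0$. ∎

If the running cost is changed to $(u,-x)$, we still have $\kappa=1$, but $|V_h|\le N+1$. In that case $S$ meets $D\setminus\{0\}$ only on the boundary of $D$. The exceptional set in Proposition 5.3 can therefore be nonempty.

## 7. Superpolynomial growth in the first class.

It remains to ask whether case (i) of Proposition 5.3 is in fact polynomial. We show that it is not, using the following theorem [3]. There is an absolute constant $c_0$ such that a nonzero polynomial of degree less than $W$, with coefficients in $\{-1,0,1\}$, vanishes at 1 to order at most $c_0\sqrt W$.

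**PROPOSITION 7.1.** *Assume that, for some $w\in D^*$, the function $\langle w,v\rangle$ has exactly one zero $t_0$ in $[0,T]$, and that this zero is simple and interior. Assume also that, for some $\rho\in(0,1]$,*

$$\operatorname{dist}\big(v^{(j)}(t_0),\,D\cup-D\big)\ge\rho^{j+1}\qquad\text{for all }j\ge0.$$

*Then there is $c>0$ such that $\log|V_h|\ge c\,(\log N/\log\log N)^2$ for large $N$.*

*Proof.* Let $i_0=\lfloor t_0/h\rfloor$. Since $|\langle w,v(t)\rangle|\asymp|t-t_0|$, (2.1) gives positive constants $c_1,c_2$ with

$$c_1h(|i-i_0|-c_2)\le|\langle w,v_i\rangle|\le c_2h(|i-i_0|+1).\tag{7.1}$$

Put $W=\lfloor c_3(\log N/\log\log N)^2\rfloor$ and $K=\lceil c_0\sqrt W\rceil$. Let $\mathcal F$ consist of the $2^W$ words that agree with $\sigma^w$ outside $\{i_0,\dots,i_0+W-1\}$. Their losses are $O(hW^2)$.

Fix one word for each element of $V_h$. By external stability [9, Proposition 3.6], to each $\sigma\in\mathcal F$ we can assign one of these words, $\sigma'$, with $G(\sigma)-G(\sigma')\in D$. Then $\ell_w(\sigma')\le\ell_w(\sigma)$. By (7.1), all the words $\sigma$ and $\sigma'$ agree with $\sigma^w$ outside a common interval of $W'=O(W^2)$ indices around $i_0$. Moments will be taken from its left endpoint.

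We claim that $m_j(\sigma-\sigma')=0$ for all $j\le K$. Otherwise, let $k\le K$ be the first index with $m_k\ne0$. By (2.1) and (3.1),

$$h^{-k}\big(G(\sigma)-G(\sigma')\big)=m_kv^{(k)}(t_0)+O\big(h(MW')^{k+2}\big),$$

with a constant independent of $k$. The left side belongs to $D$. As $m_k$ is a nonzero integer, the first term on the right is at distance at least $\rho^{k+1}$ from $D$. However, $\log W'\le(4+o(1))\log\log N$. If $c_3$ is small, it follows that $h(MW'/\rho)^{K+2}\to0$. This contradiction proves the claim.

If two words of $\mathcal F$ were assigned the same $\sigma'$, their difference would vanish at 1 to order at least $K+1$. After division by a power of $z$, it has degree less than $W$, so it is zero by the theorem quoted above. The assignment is thus injective, and $|V_h|\ge2^W$. ∎

**COROLLARY 7.2.** *For $n=p=2$ and $D=\mathbf R^2_+$, there is a nonempty open set of data for each element of which, for some $c>0$ and all large $N$,*

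$$c\Big(\frac{\log N}{\log\log N}\Big)^2\le\log|V_h|\le N^{o(1)}.$$

*Proof.* Take

$$A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad b=\begin{pmatrix}1\\1\end{pmatrix},\quad C=\begin{pmatrix}2&2\\-1&-4\end{pmatrix},\quad d=\begin{pmatrix}3\\-3\end{pmatrix}.$$

Then $v(t)=e^t(2,-1)+e^{2t}(1,-2)$. With $t_0=T/2$ and $w=(1+2e^{t_0},\,2+e^{t_0})$, we have $\langle w,v(t)\rangle=3e^t(e^{t_0}-e^t)$. For nearby data, this switching function still has a single zero, which is simple and interior.

For nearby data and $j\ge1$, we also have

$$v^{(j)}(t)=\lambda_1^je^{\lambda_1t}y_1+\lambda_2^je^{\lambda_2t}y_2,$$

where $\lambda_1,\lambda_2,y_1,y_2$ are close to $1,\ 2,\ (2,-1),\ (1,-2)$. The first coordinate of $v^{(j)}(t)$ is therefore at least $1/2$, and the second is at most $-1/2$. The same holds for $j=0$ by continuity. Proposition 7.1 gives the lower bound, and Corollary 5.4(i) gives the upper bound. ∎

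## 8. Extensions.

A linear terminal cost $Hx_N$ is covered without further work, since it only replaces $(C,d)$ by $(C+HA,\,d+Hb)$ in the definition of $v_i$. For several independent on–off inputs, Proposition 4.1 applies to each input with the others held fixed. Its bound on $|V_h|$ then holds with the largest of the corresponding exponents $\beta$.

The gap in Corollary 7.2 is not closed here. In particular, we do not know whether $\log|V_h|$ is bounded by a power of $\log N$ when $A$ is invertible and $S$ meets $int(D)$. For singular $A$, we have proved the upper bounds of section 4 but no classification. Nonlinear dynamics would require a different argument, because the change of cost is then no longer given by the moment expansion (3.1).

## REFERENCES

[1] R. Beier, H. Röglin, C. Rösner, and B. Vöcking, *The smoothed number of Pareto-optimal solutions in bicriteria integer optimization*, Math. Program., 200 (2023), pp. 319–355.

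[2] R. Beier and B. Vöcking, *Random knapsack in expected polynomial time*, J. Comput. System Sci., 69 (2004), pp. 306–329.

[3] P. Borwein, T. Erdélyi, and G. Kós, *Littlewood-type problems on* [0,1], Proc. London Math. Soc., 79 (1999), pp. 22–46.

[4] P. Borwein and C. Pinner, *Polynomials with* {0,+1,−1} *coefficients and a root close to a given point*, Canad. J. Math., 49 (1997), pp. 887–915.

[5] T. Brunsch, N. Goyal, L. Rademacher, and H. Röglin, *Lower bounds for the average and smoothed number of Pareto-optima*, Theory Comput., 10 (2014), pp. 237–256.

[6] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.

[7] P. Erdős and J. Lehner, *The distribution of the number of summands in the partitions of a positive integer*, Duke Math. J., 8 (1941), pp. 335–345.

[8] A. Guigue, *A convergent approximation of the Pareto optimal set for finite horizon multiobjective optimal control problems (MOC) using viability theory*, arXiv:1203.0292, 2012.

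[9] A. Guigue, M. Ahmadi, M. J. D. Hayes, and R. G. Langlois, *A discrete dynamic programming approximation to the multiobjective deterministic finite horizon optimal control problem*, SIAM J. Control Optim., 48 (2009), pp. 2581–2599.

[10] G. H. Hardy and S. Ramanujan, *Asymptotic formulae in combinatory analysis*, Proc. London Math. Soc., 17 (1918), pp. 75–115.

[11] A. A. Markov, *On a question of D. I. Mendeleev*, Zap. Imp. Akad. Nauk, 62 (1889), pp. 1–24. (The inequality used in section 3.2.)

[12] G. L. Nemhauser and Z. Ullmann, *Discrete dynamic programming and capital allocation*, Management Sci., 15 (1969), pp. 494–505.

[13] V. Rödl, A. Ruciński, and E. Szemerédi, *A Dirac-type theorem for 3-uniform hypergraphs*, Combin. Probab. Comput., 15 (2006), pp. 229–251.

[14] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, in Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, 2009, pp. 681–690.

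[15] R. M. Roth, P. H. Siegel, and A. Vardy, *High-order spectral-null codes: Constructions and bounds*, IEEE Trans. Inform. Theory, 40 (1994), pp. 1826–1840.

[16] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica, 37 (1969), pp. 25–38.

[17] T. Wolff, *An improved bound for Kakeya type maximal functions*, Rev. Mat. Iberoamericana, 11 (1995), pp. 651–674.
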